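\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exponentially Accurate Rod Flows for Adam\\ at the Weakly Nonlinear Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regis and Chewi modeled Adam at the edge of stability by a \emph{rod flow} and left open when this model is valid. We study the question for analytic losses in a weakly nonlinear regime: the preconditioned Hessian spectrum stays within $O(\eps)$ of the stable range, and the iterates spend each window of $1/\eps$ steps in a region where the Hessian and the preconditioner vary by $O(\eps)$. We construct an explicit autonomous rod flow that, while this regime lasts, reproduces \emph{every iterate} to within $e^{-c/\eps}$ for $c/\eps^2$ steps. We also prove that the original rod flow has error $O(\eps)$ for $O(1/\eps)$ steps if the rod does not collapse, and that this order is optimal. The results cover gradient descent, heavy ball, Nesterov momentum, and scalar and per-component RMSProp, Adam, and NAdam (full-batch, without bias correction, with $1-\beta_2=O(\eps^2)$). They allow any number of sharp directions and need no spectral gap. Except for the per-component methods, the constants are independent of the dimension.
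\end{abstract}

\section{Introduction}

Full-batch training of neural networks usually takes place at the \emph{edge of stability} (EoS) \cite{C21,C22}. The top eigenvalue of the preconditioned Hessian stays near the largest value that the optimizer tolerates, and the iterates cross the valley of the loss at every step.

For small step sizes, backward error analysis (BEA) explains why continuous-time models work. An analytic map that is $\eps$-close to the identity agrees with the time-one map of an autonomous ODE up to an error $e^{-c/\eps}$ \cite{N84,BG94}. At EoS the update is far from the identity. Its Jacobian has eigenvalues near $-1$, it may be singular, and its spectrum need not have a gap near either $1$ or $-1$.

Regis and Chewi \cite{RCa,RCb} proposed to follow a \emph{rod} whose endpoints are consecutive iterates. Their flow tracks Adam and its relatives well in experiments. They ask for a formal account of its range of validity. They also report that a BEA correction does not improve it, and they name departures from period two and multiple sharp directions as likely causes. Behind these observations lies a basic question: how much of the discrete dynamics at EoS can an ODE capture?

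We show that, for analytic losses and weak nonlinearity, an ODE for a rod captures all but an exponentially small part.

\subsection{Our Approach}

We let one endpoint of the rod pass through the even iterates and the other through the odd iterates. At an integer time, one endpoint is an iterate and the other lies between two iterates. This shift matters, because the midpoint of consecutive iterates has an alternating component of size $\eps$ that no slowly varying curve can follow.

The proof then has two parts. First, the two-step update smooths trajectories in time, much as a parabolic equation does. A norm on sequences that respects both products and linear recurrences turns this into analyticity on the time scale $1/\eps$, with no spectral gap.

Second, the usual high-order modified equations can be unstable, because of eigenvalues in the middle of the Hessian spectrum. We add a penalty that is negligible on true trajectories and makes the flow stable uniformly in its order. The order can then be taken proportional to $1/\eps$.

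\subsection{Contributions}

The first three results hold in the regime of Assumption~\ref{as}, after a warm-up of $\lceil1/\eps\rceil$ steps.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item A proof that the even and odd iterates trace out a slowly moving analytic rod (Section~\ref{sec:rods}).
\item Explicit rod flows of every order $k\le c/\eps$, with error $(Ck\eps)^ke^{C\eps n}$ after $n$ steps, as long as this bound is at most one. A suitable $k$ gives error $e^{-c/\eps}$ for $c/\eps^2$ steps (Section~\ref{sec:main}).
\item An error bound of optimal order for the original rod flow when the rod does not collapse, and a proof that its extent tensor stays nearly rank one (Section~\ref{sec:orig}).
\item Initial conditions for which the regime provably lasts $c/\eps^2$ steps, and an example of rod flow failing outside the regime (Section~\ref{sec:range}).
\end{itemize}

\section{Related Work}

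\textbf{Edge of stability.} The closest tracking theorem is that of Damian, Nichani, and Lee \cite{DNL}. They couple gradient descent to a simpler discrete system, with relative error $O(\eps)$ for $O(1/\eps)$ steps. They assume one sharp direction and an eigengap, but only finite smoothness. Their $\eps$ plays the same role as ours: a self-stabilization cycle lasts about $1/\eps$ steps. Their horizon therefore contains a bounded number of cycles, and ours contains order $1/\eps$ cycles. Litman \cite{L26} gives a variational description of period-two orbits, and Fong and Yang \cite{FY26} analyze the oscillations of Adam on quadratics.

\textbf{Continuous-time models.} Central flow \cite{C25} describes time-averaged iterates. Rod flow \cite{RCa,RCb} and edge flow \cite{M26} also evolve the oscillation. The principal flow of \cite{R23} represents sign changes by complex exponentials. Regis and Chewi \cite{RCc} recently related rod flow to central flow, observed an alternating term in the discrete extent, and introduced an \emph{endpoint rod flow}. For gradient descent, that flow is the field $W_1$ below. We know of no earlier error bound for these rod flows.

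\textbf{Backward error analysis.} Exponential accuracy for near-identity maps is due to Neishtadt \cite{N84}; see also \cite{BG94}. Small-step BEA was applied to gradient descent in \cite{BD21} and to Adam in \cite{CKS24}. Our $W_k$ is the interpolating vector field of Gelfreich and Vieiro \cite{GV18,GV24}, who prove exponential accuracy near the identity. The use of a complex relaxation parameter also appears in \cite{GV24}. Removing a sign flip before passing to a flow is standard in normal form theory \cite{T74}. The linear version of our smoothing estimate belongs to the theory of Ritt operators \cite{Ne93}, and our penalty resembles constraint stabilization \cite{B72}. The new ingredients are the nonlinear smoothing and stability estimates of Lemmas~\ref{lem:smooth} and~\ref{lem:stab}.

\section{Rods from Even and Odd Iterates}\label{sec:rods}

\subsection{Setup}

With $g_n=\nabla L(w_n)$, we consider the updates
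\begin{align*}
m_{n+1}&=\beta_1m_n+(1-\beta_1)g_n,\\
\nu_{n+1}&=\beta_2\nu_n+(1-\beta_2)Q(g_n),\\
w_{n+1}&=w_n-\eta P(\nu_{n+1})^{-1}\bigl[\alpha m_n+(1-\alpha)g_n\bigr].
\end{align*}
Here $\beta_1\in[0,1)$, with $\alpha=\beta_1$ for Adam and $\alpha=\beta_1^2$ for NAdam. We take $Q(g)=g^{\odot2}$ for per-component methods and $Q(g)=\sum_ig_i^2$ for scalar methods. The preconditioner $P(\nu)$ is diagonal with entries $\sqrt\nu+\epsilon_{\rm A}$, where $\epsilon_{\rm A}\ge0$.

Dropping $\nu$ and setting $P=\Id$ gives heavy ball, and Nesterov momentum in its look-ahead variable. When $\beta_1=0$ we drop $m$, which gives RMSProp and gradient descent.

We measure lengths in a unit $r$, to be thought of as the oscillation amplitude, and preconditioners in a unit $p$, with $p=1$ for non-adaptive methods. That is, we replace $(w,m,\nu,\epsilon_{\rm A})$ by $(w/r,\eta m/(pr),\nu/p^2,\epsilon_{\rm A}/p)$ and $L$ by $\eta L(r\,\cdot)/(pr^2)$. In these units $\eta=1$ and
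\[
\nu_{n+1}=\beta_2\nu_n+\mu Q(g_n),\qquad \mu=(1-\beta_2)r^2/\eta^2,
\]
where $\mu$ is computed from the original learning rate. The stability threshold becomes
\[
S^*=\frac{2(1+\beta_1)}{1+\beta_1-2\alpha}.
\]
Write $z=(w,m)$, $x=(z,\nu)$, and $x_{n+1}=T(x_n)$. Fix $K\ge1$ and put $N=\lceil1/\eps\rceil$.

\begin{assumption}[Weakly nonlinear EoS]\label{as}
For some $n_*\ge N$ and all $0\le n,s\le n_*$:
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item $L$ extends holomorphically to the complex ball of radius $1/(K\eps)$ about $w_n$, and $\|\nabla^3L\|\le K\eps$ there.
\item The spectrum of $P(\nu_n)^{-1/2}\nabla^2L(w_n)P(\nu_n)^{-1/2}$ lies in $[-K\eps,S^*+K\eps]$.
\item $|g_n|,|m_n|\le K$, and $|w_n-w_s|\le K$ whenever $|n-s|\le N$.
\item For adaptive methods, the entries of $\nu_n$ lie in $[1/K,K]$, $\epsilon_{\rm A}\le K$, and $0\le1-\beta_2,\ \mu\le K\eps^2$.
\end{enumerate}
\end{assumption}

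Condition (A1) is what a fixed analytic loss looks like on the length scale $r=\eps$. Condition (A2) permits any arrangement of eigenvalues in the stated interval. Nothing is assumed about periodicity or about the direction of the oscillation.

\paragraph{Conventions.} We use the norm $\|x\|^2=|w|^2+|m|^2+\eps^{-2}|\nu|^2$. Positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $K$, $\beta_1$, and the number of entries of $\nu$. They are thus dimension-free for non-adaptive and scalar methods. Throughout, $\eps$ is sufficiently small in terms of the same quantities.

\subsection{The Rod Is Analytic in Time}

A \emph{rod} is a pair of states $X=(a,b)$, with $\|X\|^2=\|a\|^2+\|b\|^2$. Let $X^{[n]}$ be $a$ for even $n$ and $b$ for odd $n$. The optimizer acts on rods by
\[
F(a,b)=(T(b),T(a)).
\]

\begin{theorem}\label{thm:rod}
Under Assumption~\ref{as}, there is an integer $I$ with $c/\eps\le I\le(N-1)/2$ and the following property. For $N\le n\le n_*$, let $X_n(t)$ be the rod-valued polynomial of degree at most $I$ with $X_n(s)^{[s]}=x_s$ for all integers $s\in[n-2I-1,n]$. Then for $|t-n|\le I$ and $j\ge1$,
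\[
\|X_n^{(j)}(t)\|\le j!\,(C\eps)^j,\qquad \|X_n(t+1)-F(X_n(t))\|\le e^{-I}.
\]
\end{theorem}

In particular $x_n-x_{n-2}=O(\eps)$, so near two-periodicity is a consequence of Assumption~\ref{as}. The proof is in Appendices~\ref{app:local} and~\ref{app:smooth}.

\section{Rod Flows of Every Order}\label{sec:main}

\subsection{The ODEs}

Define the finite differences of $F$ and the interpolating vector field:
\[
G_j(X)=\sum_{i=0}^j(-1)^{j-i}\binom jiF^i(X),\qquad W_k(X)=\sum_{j=1}^k\frac{(-1)^{j+1}}jG_j(X).
\]
The field $W_k$ alone is not a usable model. For heavy ball on a quadratic of curvature $S^*/2$, the eigenvalues of $F$ are $\pm i\sqrt{\beta_1}$. Those of $W_4$ have real part $3\beta_1-\beta_1^2/4-25/12$, which is positive at $\beta_1=0.9$. The flow then diverges although the optimizer converges.

To repair this, associate with $\nu$ the inner product
\begin{equation}\label{eq:metric}
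\ip{x'}{x''}_\nu=w'^\top P(\nu)w''+m'^\top P(\nu)^{-1}m''+\eps^{-2}\nu'^\top\nu''.
\end{equation}
For a rod $X$, let $\ip\cdot\cdot_X$ be the sum of \eqref{eq:metric} over the two endpoints, with $\nu$ the average second moment of $X$. Let $*$ denote the adjoint in this inner product. The \emph{rod flow of order $k$} is
\begin{equation}\label{eq:flow}
\boxed{\ \frac{dZ}{dt}=W_k(Z)-\frac{\Gamma^k}{\eps}\,DG_{k+2}(Z)^*\,G_{k+2}(Z).\ }
\end{equation}
This ODE is real, autonomous, and symmetric under exchanging the endpoints. Its right-hand side takes $O(k)$ gradients and Hessian-vector products to evaluate, and it involves no eigenvectors.

We start it at a time $n_0\in[N,n_*]$ with $Z(n_0)^{[n_0]}=x_{n_0}$. The other endpoint is the value at time $n_0$ of the polynomial of degree at most $k$ through $x_{n_0-1},x_{n_0-3},\dots,x_{n_0-2k-1}$.

\subsection{Exponential Accuracy}

\begin{theorem}[Main theorem]\label{thm:main}
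Let Assumption~\ref{as} hold, and fix a sufficiently large constant $\Gamma$. There are constants $c,C$, which may also depend on $\Gamma$, such that for every integer $1\le k\le c/\eps$ the solution of \eqref{eq:flow} exists up to time $n$ and satisfies
\begin{equation}\label{eq:main}
\|Z(n)^{[n]}-x_n\|\le(Ck\eps)^k\,e^{C\eps(n-n_0)}
\end{equation}
whenever $n_0\le n\le n_*+1$ and the right-hand side is at most $1$. In particular, for a suitable $k$ of order $1/\eps$ and a constant $c'>0$,
\[
\|Z(n)^{[n]}-x_n\|\le e^{-c'/\eps}\qquad\text{for }n_0\le n\le\min\{n_*,\,n_0+c'/\eps^2\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:bea}. The flow is initialized once, and \eqref{eq:main} involves no time averaging. It therefore predicts the direction of the oscillation and the timing of each self-stabilization cycle, even if nearby trajectories separate exponentially. For Adam with $1-\beta_2=\eps^2$, the horizon is $c'/(1-\beta_2)$ steps, over which the preconditioner can change by a constant factor.

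After the warm-up, the hypothesis can be checked on the flow instead of the optimizer. Suppose that $x_0,\dots,x_{n_0}$, followed by the predictions $Z(n)^{[n]}$, satisfy (A1)--(A4). Every sequence within distance $1$ of this one satisfies them with a larger constant $K'$. Choose $\Gamma,c,C$ for $K'$. Since \eqref{eq:main} reaches one step beyond $n_*$, induction on $n_*$ gives both the assumption and \eqref{eq:main} for the true iterates, as long as the bound is at most $1$.

\section{The Original Rod Flow}\label{sec:orig}

In our units, the flow of \cite{RCb} is
\begin{equation}\label{eq:RC}
\begin{aligned}
\frac{d\bar z}{dt}&=\tfrac12(\Phi_++\Phi_-),\qquad
\frac{d\Sigma}{dt}=\tfrac14(\Phi_+\otimes\Phi_++\Phi_-\otimes\Phi_-)-2\Sigma,\\
\frac{d\bar\nu}{dt}&=\tfrac\mu2\bigl(Q(g_+)+Q(g_-)\bigr)-(1-\beta_2)\bar\nu.
\end{aligned}
\end{equation}
Here $\Phi=\bigl(-P(\bar\nu)^{-1}[\alpha m+(1-\alpha)g],\,(1-\beta_1)(g-m)\bigr)$. The subscripts denote evaluation at $\bar z\pm\Delta$, where $\Delta\otimes\Delta$ is the principal component of $\Sigma$. This component may be taken in any fixed inner product whose norm is within a factor $K$ of the Euclidean one.

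Let $\bar z_n,\bar\nu_n$ be the midpoints of steps $n$ and $n+1$, and let $\Delta_n=(z_{n+1}-z_n)/2$.

\begin{theorem}\label{thm:RC}
Let Assumption~\ref{as} hold, let $N\le n_0<n_*$, and suppose $|\Delta_n|\ge1/K$ for $n_0\le n<n_*$. Start \eqref{eq:RC} from $(\bar z_{n_0},\Delta_{n_0}\otimes\Delta_{n_0},\bar\nu_{n_0})$. Put $\mathcal E_n=C\eps e^{C\eps(n-n_0)}$. For $n_0\le n<n_*$ with $\mathcal E_n\le1$, the solution exists up to time $n$ with a simple principal eigenvalue, and
\[
|\bar z(n)-\bar z_n|+\|\Sigma(n)-\Delta_n\otimes\Delta_n\|+\eps^{-1}|\bar\nu(n)-\bar\nu_n|\le\mathcal E_n.
\]
The non-principal eigenvalues of $\Sigma(n)$ sum to at most $\mathcal E_n^2$.
\end{theorem}

The proof is in Appendix~\ref{app:RC}.

The order $\eps$ cannot be improved. Gradient descent on $L(w)=(2+\eps)w^2/2$ has the orbit $w_n=(-1-\eps)^n$, which satisfies the hypotheses with $n_*=3N$. Its midpoints $-\eps w_n/2$ alternate in sign and have size at least $\eps/2$. The center of rod flow decays to zero exponentially, with or without the BEA correction of \cite{RCb}. An error of order $\eps$ thus survives that correction even with one sharp direction and no period doubling. The endpoint convention of Section~\ref{sec:rods} removes this obstruction.

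\section{Range of Validity}\label{sec:range}

\subsection{Long Trajectories}

The following hypotheses involve only the loss and the initial state. They make Theorem~\ref{thm:main} applicable for order $\eps^{-2}$ steps.

\begin{proposition}\label{prop:long}
Fix a loss that is analytic near a local minimum at $0$ with Hessian $H\succ0$. Run any of the adaptive methods above with $\epsilon_{\rm A}=0$ and $\eta\le1-\beta_2=\eps^2$, and use the units $r=p=\eta$. In these units, fix $x_0$ with $\nu_0>0$ such that the top eigenvalue of $P(\nu_0)^{-1/2}HP(\nu_0)^{-1/2}$ is simple and equals $S^*$. Suppose that $z_0$ has a nonzero component along the $(-1)$-eigenvector of the linearized update of $z$. Then Assumption~\ref{as} holds with $n_*=\lfloor c/\eps^2\rfloor$, where $K$ and $c$ depend only on $L$, $x_0$, and $\beta_1$.
\end{proposition}

\subsection{Period Doubling}

Regis and Chewi suggest that four-cycles cause the difficulties of rod flow at large momentum. The next result identifies the strength of nonlinearity at which this mechanism can appear for heavy ball. It is stated in the original units, where $S^*=\frac2\eta\frac{1+\beta_1}{1-\beta_1}$.

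\begin{proposition}\label{prop:four}
Consider heavy ball with any $\beta_1\in[0,1)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If a $C^2$ loss has an orbit of minimal period four, then two Hessians on the convex hull of that orbit differ by at least $2/\eta$ in operator norm.
\item For every $\kappa>1$, some polynomial loss on $\mathbb R^2$ has a two-cycle whose endpoint Hessians differ by $2\kappa/\eta$, which has a Floquet multiplier below $-1$, and which is nevertheless an asymptotically stable equilibrium of the original rod flow.
\end{enumerate}
\end{proposition}

Momentum raises the sharpness threshold but leaves this second threshold at $2/\eta$. At $\beta_1=0.9$, a Hessian variation just above $S^*/19$ can destabilize a rod without rod flow detecting it. Both propositions are proved in Appendix~\ref{app:ex}.

\section{Conclusion}

\paragraph{Limitations.} We do not prove that general training runs satisfy Assumption~\ref{as}. It excludes nonsmooth losses and spikes that change the curvature by a constant factor. The constants deteriorate as $\beta_1\to1$, and they depend on the dimension for per-component methods. The flow \eqref{eq:flow} is stiff and is intended for analysis. We have not tested it numerically.

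\paragraph{Future work.} It remains to treat long rods, whose endpoint Hessians differ substantially, and to obtain dimension-free bounds for per-component Adam. We also do not know whether the horizon $\eps^{-2}$ is optimal.

\appendix

\section{Local Structure of the Update}\label{app:local}

\begin{lemma}\label{lem:local}
There are constants $r_0\ge1$ and $\rho\in[\frac34,1)$ with the following property. For each $n\in[N,n_*]$ there are a point $x^*$, a real linear map $M$, and a Hilbert norm $c\|\cdot\|\le\|\cdot\|_M\le C\|\cdot\|$ such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The state space is an orthogonal sum $E_1\oplus E_0$ of $M$-invariant subspaces for this norm. On $E_1$, the inner product equals $\ip\cdot\cdot_{\nu_n}$ and $M$ is a self-adjoint contraction. On $E_0$, $\|M\|_M\le\rho$.
\item $\|x_s-x^*\|_M\le r_0$ for $n-N\le s\le n$.
\item $T(x^*+u)-x^*-Mu$ is holomorphic and $O(\eps)$ on the complex ball $\|u\|_M\le40r_0$.
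\end{enumerate}
\end{lemma}

\begin{proof}
Let $P=P(\nu_n)$. On a complex ball of any fixed radius about $x_n$, Assumption~\ref{as} gives
\[
\nabla L(w)=g_n+\nabla^2L(w_n)(w-w_n)+O(\eps).
\]
On this ball the update changes $\nu$ by $O(\eps^2)$, and the inverse preconditioner is $P^{-1}+O(\eps)$. Moving the eigenvalues in (A2) into $[0,S^*]$ costs another $O(\eps)$. Hence
\begin{equation}\label{eq:affine}
T(x)=T(x_n)+M(x-x_n)+O(\eps),
\end{equation}
where $M$ is the identity on $\nu$. In the coordinates $(P^{1/2}w,P^{-1/2}m)$, the rest of $M$ is an orthogonal sum of blocks
\[
M_h=\begin{pmatrix}1-(1-\alpha)h&-\alpha\\(1-\beta_1)h&\beta_1\end{pmatrix},\qquad 0\le h\le S^*.
\]
When $\beta_1=0$, the block is the scalar $1-h\in[-1,1]$, and (i) holds with $E_0=0$.

Otherwise, the characteristic polynomial $\chi$ of $M_h$ satisfies
\[
\chi(1)=(1-\beta_1)h\ge0,\qquad \chi(-1)=(1+\beta_1-2\alpha)(S^*-h)\ge0,
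\]
and $|\chi(0)|=|\beta_1-(\beta_1-\alpha)h|\le\beta_1$. So both roots lie in the closed unit disc, and one has modulus at most $\sqrt{\beta_1}$. Put $\rho_0=(1+\sqrt{\beta_1})/2$. A root of modulus at least $\rho_0$ is real and is separated from the other root by $(1-\sqrt{\beta_1})/2$. Its spectral projection therefore has norm at most $C$.

Let $E_1$ be spanned by the eigenvectors of these roots and by the $\nu$ directions. Each block contributes at most one eigenvector, so they are orthogonal for $\ip\cdot\cdot_{\nu_n}$. Let $E_0$ be the sum of the remaining eigenlines and blocks. Triangularizing each block gives $\|M^j|_{E_0}\|\le C(j+1)\rho_0^j$. With $\rho=(1+\rho_0)/2$, the norm
\[
\|u_1+u_0\|_M^2=\|u_1\|_{\nu_n}^2+\sum_{j\ge0}\rho^{-2j}\|M^ju_0\|_{\nu_n}^2\qquad(u_i\in E_i)
\]
satisfies (i).

Let $x^*$ be the mean of $x_{n-N},\dots,x_{n-1}$. Then (ii) follows from (A3) and $\nu_{s+1}-\nu_s=O(\eps^2)$. Averaging \eqref{eq:affine} over these iterates gives
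\[
T(x^*)=x^*+(x_n-x_{n-N})/N+O(\eps)=x^*+O(\eps).
\]
Together with \eqref{eq:affine}, this proves (iii).
\end{proof}

On rods, put $X^*=(x^*,x^*)$ and $\widehat M(u,v)=(Mv,Mu)$. Then $\widehat M$ satisfies (i) with the spaces $E_1^2$ and $E_0^2$. By (iii) and induction,
\[
F^j(X^*+u)=X^*+\widehat M^ju+O(j\eps)\qquad(\|u\|_M\le20r_0,\ j\le c/\eps).
\]
Cauchy's estimates give, for $\|X-X^*\|_M\le10r_0$ and $1\le j\le c/\eps$,
\begin{equation}\label{eq:derivs}
\|DF-\widehat M\|+\|D^2F\|\le C\eps,\qquad \|DG_j\|\le C^j,\qquad \|D^2G_j\|\le C^j\eps.
\end{equation}

\section{Smoothness of the Even and Odd Iterates}\label{app:smooth}

Write $\partial_-u_j=u_j-u_{j-1}$ and $\partial_+u_j=u_{j+1}-u_j$.

\begin{lemma}[Nonlinear smoothing]\label{lem:smooth}
Let $A$ act on a complex Hilbert space, and let $0<\kappa\le1$. Suppose that $A_\xi=A+\xi(A-\Id)$ is a contraction for all complex $|\xi|\le2\kappa$. Let $f$ be holomorphic with $\|f\|\le f_*$ on the ball of radius $18r_0$. If $u_{j+1}=Au_j+f(u_j)$, $\|u_0\|\le r_0$, and $8Jf_*\le r_0$, then
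\[
\binom Ji\|\partial_-^iu_J\|\le3r_0\kappa^{-i}\qquad(0\le i\le J).
\]
\end{lemma}

\begin{proof}
Put $\mathcal D_iu(j)=\binom ji\partial_-^iu_j$, taken to be zero for $j<i$, and define
\[
[u]_J=\sum_{i\ge0}\kappa^i\max_{0\le j\le J}\|\mathcal D_iu(j)\|.
\]

\emph{Products.} The discrete Leibniz rule and the identity $\binom ji\binom il=\binom jl\binom{j-l}{i-l}$ give
\[
\mathcal D_i(uv)(j)=\sum_{l=0}^i\mathcal D_lu(j)\,\mathcal D_{i-l}v(j-l)
\]
for any bilinear product. By induction, $[B(u,\dots,u)]_J\le\|B\|[u]_J^l$ for every $l$-linear map $B$. By Cauchy's estimate and polarization, the $l$-linear Taylor coefficient of $f$ has norm at most $f_*(e/(18r_0))^l$. Hence
\begin{equation}\label{eq:comp}
[u]_J\le3r_0\quad\Longrightarrow\quad[f(u)]_J\le2f_*.
\end{equation}

\emph{Recurrences.} Let $\mathsf S$ be the forward shift, and set
\[
\hat u_j(\xi)=\sum_i\xi^i\mathcal D_iu(j)=\bigl((\mathsf S+\xi(\mathsf S-\Id))^ju\bigr)_0.
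\]
With $v_j=f(u_j)$, the recurrence gives $(\mathsf S+\xi(\mathsf S-\Id))u=A_\xi u+(1+\xi)v$. Therefore $\hat u_{j+1}=A_\xi\hat u_j+(1+\xi)\hat v_j$, and
\[
\hat u_j=A_\xi^ju_0+(1+\xi)\sum_{l<j}A_\xi^{j-1-l}\hat v_l.
\]
The coefficient of $\xi^i$ in any power of $A_\xi$ has norm at most $(2\kappa)^{-i}$, by Cauchy's estimate. Bounding each coefficient of $\hat u_j$ uniformly in $j\le J$ and summing with weights $\kappa^i$ yields
\[
[u]_J\le2r_0+2(1+\kappa)J\,[v]_{J-1}.
\]
By \eqref{eq:comp} and induction on $J$, we obtain $[u]_J\le2r_0+8Jf_*\le3r_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rod}]
Use Lemma~\ref{lem:local} at time $n$, and put $A=M^2$ and $\kappa=(1-\rho^2)/4$. Let $|\xi|\le2\kappa$. On $E_1$, the map $A$ is self-adjoint with eigenvalues $\lambda\in[0,1]$, and $|\lambda+\xi(\lambda-1)|\le1$. On $E_0$, we have $\|A_\xi\|_M\le\rho^2+4\kappa=1$. Also $T^2(x^*+u)-x^*-Au=O(\eps)$ for $\|u\|_M\le18r_0$.

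Take $J=\lfloor c/\eps\rfloor$ with $c$ small enough that Lemma~\ref{lem:smooth} applies and $2J+1\le N$. Set $\ell=\kappa J/8$ and $I=\lfloor\ell/40\rfloor$. For $n'\in\{n-1,n\}$, apply the lemma to $u_j=x_{n'-2J+2j}-x^*$. Since $J-I\ge J/2$, it gives
\begin{equation}\label{eq:diff}
\|\partial_-^iu_J\|_M\le3r_0\,i!\,(4\ell)^{-i}\qquad(0\le i\le I).
\end{equation}
By Newton's backward formula,
\begin{equation}\label{eq:newton}
X_n(n'+2s)^{[n']}=x^*+\sum_{i=0}^I\frac{s(s+1)\cdots(s+i-1)}{i!}\,\partial_-^iu_J.
\end{equation}
For complex $|s|\le\ell$, the $i$th summand has $M$-norm at most $3r_02^{-i}$. Thus
\begin{equation}\label{eq:disc}
\|X_n(t)-X^*\|_M\le9r_0\qquad\text{for complex }|t-n|\le\ell.
\end{equation}
Cauchy's estimate now gives the derivative bounds.

Write $X_n=(a,b)$. The function $b(t+1)-T(a(t))$ is holomorphic and bounded by $C$ on $|t-n|\le\ell-1$. It vanishes at the even integers in $[n-2I-1,n-1]$, of which there are at least $I$. Divide by $I$ of the corresponding linear factors and apply the maximum principle. For $|t-n|\le I$, this gives
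\[
\|b(t+1)-T(a(t))\|\le C\Bigl(\frac{3I+1}{\ell-2I-2}\Bigr)^I\le C9^{-I}.
\]
The odd integers give the same bound for $a(t+1)-T(b(t))$. For small $\eps$, the sum of the two bounds is at most $e^{-I}$.
\end{proof}

Put $\omega=e^{-I}$. The polynomials $X_n$ and $X_{n+1}$ share their endpoint of parity $n$. At time $n+1$, the other endpoint of $X_n$ is within $\omega$ of $T(x_n)=x_{n+1}$. So, for $n<n_*$,
\begin{equation}\label{eq:jump}
\|X_{n+1}(n+1)-X_n(n+1)\|\le\omega.
\end{equation}

\section{Backward Error Analysis}\label{app:bea}

Let $q=k+2$. All constants in this appendix are independent of $k$. We take the constant in $k\le c/\eps$ small enough that \eqref{eq:derivs} holds for $j\le q$ and
\begin{equation}\label{eq:omega}
q+1\le I,\qquad 8^q\omega\le(k\eps)^q.
\end{equation}
This is possible because $q\log(8/(k\eps))\le(3c/\eps)\log(8/c)$. In the next two lemmas, $X=X_n(t)$ with $N\le n\le n_*$ and $t\in[n,n+1]$, and $M$ is given by Lemma~\ref{lem:local} at time $n$.

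\subsection{Consistency}

\begin{lemma}\label{lem:cons}
We have $\|W_k(X)-X_n'(t)\|\le\eps(Ck\eps)^k$ and $\|G_q(X)\|\le\eps^2(Ck\eps)^k$.
\end{lemma}

\begin{proof}
By \eqref{eq:derivs}, the map $F$ is $(1+C\eps)$-Lipschitz in the $M$-norm. Theorem~\ref{thm:rod}, \eqref{eq:disc}, and induction give
\begin{equation}\label{eq:orbit}
\|F^j(X)-X_n(t+j)\|\le Cj\omega\qquad(0\le j\le q).
\end{equation}
Hence $G_j(X)=\partial_+^jX_n(t)+O(4^j\omega)$. The difference $\partial_+^qX_n(t)$ is an average of $X_n^{(q)}$, so its norm is at most $q!(C\eps)^q$. The remainder in Newton's differentiation formula satisfies
\[
\Bigl\|X_n'(t)-\sum_{j=1}^k\frac{(-1)^{j+1}}j\partial_+^jX_n(t)\Bigr\|\le\frac{\sup_{[t,t+k]}\|X_n^{(k+1)}\|}{k+1}\le k!(C\eps)^{k+1}.
\]
Both claims follow from \eqref{eq:omega}, after absorbing polynomial factors in $k$ into $C^k$.
\end{proof}

\subsection{Stability}

The next lemma shows that the penalty detects every direction in which $W_k$ expands faster than $O(\eps)$.

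\begin{lemma}\label{lem:stab}
There is a constant $\Gamma_0$ such that, for every real tangent vector $\xi$,
\[
\ip\xi{DW_k(X)\xi}_X\le C\eps\|\xi\|^2+\frac{\Gamma_0^k}\eps\|DG_q(X)\xi\|^2.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a recurrence in the order of differencing.} Put
\[
\xi_j=DF^j(X)\xi,\qquad y_j=\partial_+^j\xi_0=DG_j(X)\xi,\qquad B_j=DF(F^j(X))-\widehat M,
\]
and let $\Omega=\widehat M-\Id$. Then $\partial_+\xi_j=(\Omega+B_j)\xi_j$. The Leibniz rule gives, for $0\le j<q$,
\begin{equation}\label{eq:rec}
y_{j+1}=\Omega y_j+R_j,\qquad R_j=\sum_{i=0}^j\binom ji(\partial_+^iB)_{j-i}\,y_{j-i}.
\end{equation}
The function $B(s)=DF(X_n(s))-\widehat M$ is holomorphic and $O(\eps)$ on the disc \eqref{eq:disc}. By \eqref{eq:derivs} and \eqref{eq:orbit}, $B_j=B(t+j)+O(\eps q\omega)$. Cauchy's estimate and \eqref{eq:omega} therefore give
\[
\binom ji\|(\partial_+^iB)_{j-i}\|\le C\eps(Cq\eps)^i+C\eps q4^q\omega\le C\eps(Cq\eps)^i.
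\]
Let $\theta=(1-\rho)/2\le\frac18$ and $Y=\max_{0\le j\le q}\theta^{-j}\|y_j\|_M$. We decrease $c$ so that $Cq\eps\le\theta/2$. Then
\begin{equation}\label{eq:R}
\|R_j\|_M\le C\eps\theta^jY.
\end{equation}

\emph{Step 2: splitting the spectrum.} For $\vartheta\in\{\theta,2\theta\}$, let $\Pi_\vartheta$ be the $M$-orthogonal projection onto the eigenvectors of $\widehat M$ in $E_1^2$ with eigenvalue at least $1-\vartheta$. It commutes with $\Omega$. On its range $\|\Omega\|_M\le\vartheta$, and on its kernel $\|\Omega^{-1}\|_M\le1/\vartheta$. Solve \eqref{eq:rec} forward from $j=0$ on the range, and backward from $j=q$ on the kernel. This gives
\begin{equation}\label{eq:split}
\|y_j-\Omega^j\Pi_\vartheta\xi\|_M\le\vartheta^{j-q}\|y_q\|_M+\sum_{i=0}^{q-1}\vartheta^{j-1-i}\|R_i\|_M\qquad(0\le j\le q).
\end{equation}
Taking $\vartheta=\theta$ and using \eqref{eq:R}, we find
\[
Y\le\|\xi\|_M+\theta^{-q}\|y_q\|_M+Cq\eps Y.
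\]
The absence of a gap costs only the factor $q$ in the last term. After decreasing $c$ again, we absorb that term and obtain $Y\le2\|\xi\|_M+2\theta^{-q}\|y_q\|_M$.

Now take $\vartheta=2\theta$ and write $\Pi=\Pi_{2\theta}$. The sum in \eqref{eq:split} becomes geometric, so
\begin{equation}\label{eq:yj}
\|y_j-\Omega^j\Pi\xi\|\le C(2\theta)^jb,\qquad b=\eps\|\xi\|+\theta^{-q}\|y_q\|.
\end{equation}

\emph{Step 3: the sign of the leading term.} From \eqref{eq:yj},
\[
\xi=\Pi\xi+O(b),\qquad DW_k(X)\xi=\Lambda\Pi\xi+O(b),\qquad \Lambda=-\sum_{j=1}^k\frac{(-\Omega)^j}j.
\]
On the range of $\Pi$, the operator $-\Omega$ is positive semidefinite with norm at most $\frac14$. So $\Lambda$ is negative semidefinite there, with norm at most $1$. By Lemma~\ref{lem:local}(i), the $M$-inner product on this range differs from $\ip\cdot\cdot_X$ by $O(\eps)$, since the second moments of $X$ are $\nu_n+O(\eps)$. Hence
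\[
\ip\xi{DW_k(X)\xi}_X\le Cb\|\xi\|\le C\eps\|\xi\|^2+\eps^{-1}\theta^{-2q}\|y_q\|^2.
\]
As $2q\le6k$, we may take $\Gamma_0=\theta^{-6}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

On $[n,n+1]$, put $X=X_n(t)$, $\xi=Z(t)-X$, and $y=DG_q(X)\xi$. Suppose for now that $\|\xi\|\le c$, so that \eqref{eq:derivs} holds on the segment from $X$ to $Z$. Then
\[
W_k(Z)=W_k(X)+DW_k(X)\xi+O(C^k\eps\|\xi\|^2).
\]
The second moments of $Z$ and $X$ differ by at most $\eps\|\xi\|$. So the vector $\tilde\xi$ defined by $\ip{\tilde\xi}\cdot_Z=\ip\xi\cdot_X$ equals $\xi+O(\eps\|\xi\|^2)$. Consequently
\[
\ip\xi{DG_q(Z)^*G_q(Z)}_X=\ip{DG_q(Z)\tilde\xi}{G_q(Z)}_Z=\ip{y+s_1}{y+s_2+G_q(X)}_Z,
\]
with $\|s_1\|,\|s_2\|\le C^k\eps\|\xi\|^2$. By Young's inequality, this is at least
\[
c_0\|y\|^2-C^k\eps^2\|\xi\|^4-C^k\|\xi\|\,\|G_q(X)\|
\]
for a constant $c_0\in(0,1]$.

Take $\Gamma\ge\Gamma_0/c_0$. The penalty in \eqref{eq:flow} then cancels the $\|y\|^2$ term of Lemma~\ref{lem:stab}. The inner product $\ip\cdot\cdot_{X_n(t)}$ changes at rate $O(\eps^2)$. Using Lemma~\ref{lem:cons}, we find that $\varphi=\|\xi\|_X$ satisfies
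\[
\tfrac12(\varphi^2)'\le C\eps\varphi^2+C_1^k\eps\varphi^3+\eps(Ck\eps)^k\varphi.
\]
Enlarge $C_1$ so that $\varphi\le C_1^{-k}$ implies $\|\xi\|\le c$. While $\varphi\le C_1^{-k}$, the cubic term can be absorbed into the first term. At integer times the reference polynomial changes, and by \eqref{eq:jump} $\varphi$ jumps by at most $C\omega\le\eps(Ck\eps)^k$.

The initial error is the tail $i>k$ of \eqref{eq:newton} at $s=\frac12$. Its coefficients are at most $1$, and the successive bounds in \eqref{eq:diff} decrease by a factor of at least $2$. So $\varphi(n_0)\le\eps(Ck\eps)^k$. Gr\"onwall's inequality now gives
\[
\varphi(t)\le(C_2k\eps)^ke^{C_2\eps(t-n_0)}
\]
as long as $\varphi\le C_1^{-k}$.

Choose the constant $C$ in \eqref{eq:main} much larger than $C_1C_2$. On the stated time interval, the last bound is then well below $C_1^{-k}$. So the solution cannot reach that threshold, and it exists throughout. The relevant endpoint of the reference polynomial equals $x_n$ at integer times $n\le n_*$, and it is within $\omega$ of $x_n$ at $n=n_*+1$. This proves \eqref{eq:main}.

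Finally, take $k=\lfloor\min\{c,e^{-2}/C\}/\eps\rfloor$. For $n-n_0\le k/(C\eps)$, the right-hand side of \eqref{eq:main} is at most $e^{-k}$. \qed

\section{Analysis of the Original Rod Flow}\label{app:RC}

\begin{proof}[Proof of Theorem~\ref{thm:RC}]
\emph{Step 1: the principal component.} The matrix $\Sigma$ stays positive semidefinite, because its source term is positive semidefinite. Write $\Sigma=\Delta\otimes\Delta+R$ with $R\succeq0$ and $R\Delta=0$, and let $\tau=\Tr R$. In this step we use the inner product that defines the principal component.

Suppose that $c\le|\Delta|\le C$ and $\tau\le|\Delta|^2/2$. Then the principal eigenvalue is simple, and $\Delta$ can be chosen smoothly. Put
\[
v=\tfrac12(\Phi_++\Phi_-),\qquad u=-2\Delta-\tfrac12(\Phi_+-\Phi_-),\qquad U=\tfrac12(u\otimes u+v\otimes v).
\]
The extent equation becomes $\Sigma'=\Delta\otimes u+u\otimes\Delta+U-2R$. With $\psi=\Delta'-u$, this reads
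\begin{equation}\label{eq:psi}
\psi\otimes\Delta+\Delta\otimes\psi+R'=U-2R.
\end{equation}
Apply both sides to $\Delta$ and use $R'\Delta=-R\Delta'$ to get
\[
(|\Delta|^2\Id+\Delta\otimes\Delta-R)\psi=U\Delta+Ru.
\]
This bounds $\psi$, and pairing with $\Delta$ shows that $\ip\psi\Delta\ge0$. Taking the trace of \eqref{eq:psi}, we obtain
\begin{equation}\label{eq:tau}
|\psi|\le C(|u|^2+|v|^2+\tau^2),\qquad \tau'\le-2\tau+C(|u|^2+|v|^2).
\end{equation}

\emph{Step 2: the endpoints.} Let $Z=((\bar z-\Delta,\bar\nu),(\bar z+\Delta,\bar\nu))$. Choose the initial sign of $\Delta$ so that $Z(n_0)=X_{n_0}(n_0)+O(\eps)$. On $[n,n+1]$, put $\xi=Z-X_n(t)$, and suppose that $\|\xi\|\le c$.

One update changes the preconditioner by $O(\eps^2)$. Hence the $z$-components of $G_1(Z)$ are $(v-u,v+u)+O(\eps^2)$, while those of $Z'$ are $(v-u-\psi,v+u+\psi)$. The $\nu$-components of $G_1(Z)$ and $Z'$ differ by $\pm\frac\mu2(Q(g_+)-Q(g_-))$. This is $O(\eps^2|v|)$, because
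\[
\tfrac12(g_++g_-)=-P(\bar\nu)v_w+\frac{\alpha}{1-\beta_1}v_m.
\]
Altogether,
\begin{equation}\label{eq:Z}
Z'=G_1(Z)+O(\eps^2+|u|^2+|v|^2+\tau^2).
\end{equation}

\emph{Step 3: the error.} Work on one window of Lemma~\ref{lem:local}, with its fixed $M$, and let $\Omega=\widehat M-\Id$. For $t\in[n,n+1]$, the endpoints of $X_n(t)$ are within $O(\eps)$ of $x_n$ and $x_{n+1}$, so \eqref{eq:derivs} applies throughout the window. With Lemma~\ref{lem:cons} for $k=1$, it gives
\[
G_1(Z)=X_n'(t)+\Omega\xi+O(\eps\|\xi\|+\eps^2).
\]
In particular $|u|+|v|\le C(\eps+\|\Omega\xi\|_M)$. Since $\widehat M$ is a contraction, $\ip\xi{\Omega\xi}_M\le-\frac12\|\Omega\xi\|_M^2$. For $\Psi=\|\xi\|_M^2+\tau^2$, equations \eqref{eq:tau} and \eqref{eq:Z} yield
\[
\tfrac12\Psi'\le-\tfrac12\|\Omega\xi\|_M^2-2\tau^2+C\eps\Psi+C\sqrt\Psi\,\bigl(\eps^2+\|\Omega\xi\|_M^2+\tau^2\bigr).
\]
While $\Psi$ is below a small constant, this gives $\Psi'\le C\eps\Psi+C\eps^2\sqrt\Psi$. Since $|\Delta_n|\ge1/K$, the suppositions of Steps 1 and 2 hold in the same range.

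Initially $\sqrt\Psi=O(\eps)$. The jumps \eqref{eq:jump} add $O(\omega)$ per step, and changing norms once every $N$ steps costs a constant factor. Hence $\sqrt\Psi\le C\eps e^{C\eps(t-n_0)}$. Taking the constant in $\mathcal E_n$ large enough keeps $\Psi$ in the required range whenever $\mathcal E_n\le1$, and proves the error bound. Finally, $\tau(n_0)=0$ and $\tau'\le-2\tau+C(\eps^2+\Psi)$ give $\tau(n)\le\mathcal E_n^2$.
\end{proof}

\section{Long Trajectories and Period Doubling}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
Here constants may depend on $L$ and $x_0$. The rescaled loss has third derivative $O(\eta)$ on a complex ball of radius $c/\eta$, and $\mu=\eps^2$. While $z$ is bounded and $\nu$ is near $\nu_0$,
\[
z_{n+1}=M(\nu_n)z_n+O(\eps^2),\qquad \nu_{n+1}=\nu_n+\eps^2\bigl(Q(Hw_n)-\nu_n\bigr)+O(\eps^4),
\]
where $M(\nu)$ is the update with Hessian $H$ and frozen preconditioner $P(\nu)$. By the block form in Lemma~\ref{lem:local}, it has a simple eigenvalue $-1-\sigma(\nu)$ with $\sigma(\nu_0)=0$. Its other eigenvalues lie strictly inside the unit disc.

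Choose coordinates $z\mapsto(\zeta,y)$, smooth in $\nu$, that separate this eigenvalue from the others and make the second block a strict contraction. These coordinates change by $O(\eps^2)$ per step. With $s=\sigma(\nu)/\eps$, we get
\begin{align*}
\zeta_{n+1}&=-(1+\eps s_n)\zeta_n+O(\eps^2),\qquad |y_{n+1}|\le(1-c)|y_n|+O(\eps^2),\\
s_{n+1}&=s_n+\eps\bigl(A(\nu_n)-B(\nu_n)\zeta_n^2\bigr)+O(\eps^2+\eps|y_n|).
\end{align*}
Here $A=-\nabla\sigma\cdot\nu$ and $B=-\nabla\sigma\cdot Q(Hv)$, where $v$ is the position part of the critical eigenvector.

We have $Hv=hPv$, with $h$ the top preconditioned eigenvalue, and $\partial h/\partial P_{ii}=-hv_i^2/(v^\top Pv)$. Differentiating the characteristic equation of $M_h$ at the root $-1$ gives $d\sigma/dh>0$. Hence $A,B>0$ near $\nu_0$.

Consider the self-stabilization energy of \cite{DNL},
\[
\mathcal H=\tfrac12s^2+\tfrac12B(\nu)\zeta^2-A(\nu)\log|\zeta|.
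\]
Its sublevel sets are bounded in $(s,\log|\zeta|)$, uniformly for $\nu$ near $\nu_0$. While $\mathcal H\le\mathcal H_0+1$, the terms of order $\eps$ in its increment cancel, leaving $O(\eps^2+\eps|y_n|)$. Since $|y_n|\le C(1-c)^n+C\eps^2$, the total change over $c_1/\eps^2$ steps is $O(c_1+\eps)$. Over the same time, $\nu$ moves by $O(c_1)$. For small $c_1$, induction therefore keeps $z$ and $s$ bounded and $\nu$ near $\nu_0$. This gives (A1)--(A4).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Write $\beta=\beta_1$. Heavy ball obeys
\[
w_{n+1}-(1+\beta)w_n+\beta w_{n-1}=-\eta(1-\beta)\nabla L(w_n).
\]

(a) Put $u_n=w_n-w_{n+2}$, so that $u_{n+2}=-u_n$ and $(u_0,u_1)\ne0$. Let $H_n$ be the average Hessian on the segment from $w_{n+2}$ to $w_n$. Subtracting the recurrences at times $n$ and $n+2$ gives
\[
u_1=\eta(\tfrac12S^*\Id-H_0)u_0,\qquad u_0=-\eta(\tfrac12S^*\Id-H_1)u_1.
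\]
By symmetry of the Hessians, $|u_0|^2+|u_1|^2=\eta\ip{u_1}{(H_1-H_0)u_0}$. Hence $\|H_1-H_0\|\ge2/\eta$, and the same bound holds for some pair of Hessians entering these averages.

(b) Fix $0<\sigma<S^*/2$ and take
\[
L(x,y)=\tfrac12(S^*+\sigma)x^2-\tfrac14\sigma x^4+\tfrac12\bigl(\tfrac12S^*+\kappa x/\eta\bigr)y^2.
\]
The points $(\pm1,0)$ form a two-cycle, with Hessians $\operatorname{diag}(S^*-2\sigma,\ S^*/2\pm\kappa/\eta)$. The Floquet multipliers in the $x$ direction lie in the open unit disc. In the $y$ direction, the linearized recurrence is $y_{n+1}=\mp\kappa(1-\beta)y_n-\beta y_{n-1}$, and the multipliers solve
\[
\lambda^2+\bigl(\kappa^2(1-\beta)^2+2\beta\bigr)\lambda+\beta^2=0.
\]
At $\lambda=-1$ the left-hand side equals $(1-\kappa^2)(1-\beta)^2<0$. So both roots are real and nonpositive, and one is below $-1$.

The eigenvalues of $DF$ at this rod are square roots of the multipliers. Each lies in the open unit disc or on the imaginary axis. All eigenvalues of $DG_1=DF-\Id$ therefore have negative real part. By \eqref{eq:tau}, the original rod flow near this equilibrium satisfies $Z'=G_1(Z)$ and $\tau'\le-2\tau$, up to terms quadratic in the distance to the equilibrium. Adding $\tau^2$ to a quadratic Lyapunov function for $DG_1$ proves asymptotic stability.
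\end{proof}

\end{document}
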